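# Optimal Worst-Case Convergence Exponents for Distributed Multipath Routing with Nonsmooth Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the load balancing problem of Güven, La, Shayman and Bhattacharjee, in which each source observes only a noisy sum of the costs of its own links. We assume a convex Lipschitz network cost, conditionally zero-mean noise of bounded variance, and numbered sources that share a clock and know the size and scale of the problem. The sources exchange no messages.**

**Suppose that the excess cost of the estimated optimum, the time-averaged excess cost, and the excess cost of the assignment currently in use must decay as $t^{-\alpha}$, $t^{-\beta}$ and $t^{-\gamma}$, with $\alpha\ge\beta\ge\gamma\ge0$. We prove that this can be guaranteed with high probability, up to factors polynomial in the dimension and in $\log t$, if and only if $2\alpha+\beta+\gamma\le1$. In particular, the optimal worst-case error has order $t^{-1/2}$ and the optimal worst-case regret has order $t^{2/3}$, up to such factors, and no algorithm attains both. Our estimates also converge to an optimal assignment with probability 1.**

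## I. Introduction

A source with several paths to its destinations can relieve congestion by shifting traffic among them. When link costs can only be measured, it must learn how to do so by experimenting with live traffic. An operator therefore needs to know how quickly a good assignment is found, how much the experiments cost in total, and how bad a single experiment can be.

Güven, La, Shayman and Bhattacharjee [1] formulate this problem for unicast and multicast sessions with nondifferentiable convex costs. Each source measures only its *partial cost*, the cost of the links that it uses. Their main theorem asserts almost sure convergence of a distributed simultaneous perturbation algorithm. It gives no rate.

Later work gives rates in related models. The smoothing method of Flaxman, Kalai and McMahan [2] leads to error $t^{-1/4}$ for nonsmooth costs. Tang, Ren and Li [3] allow more general local costs, but require smoothness and message passing. With noise they need order $\epsilon^{-4}$ rounds for accuracy $\epsilon$, or $\epsilon^{-3}$ when the optimum is known to be interior, up to logarithms. Walrand [4] proves convergence of a Kiefer–Wolfowitz scheme without messages. Rates for payoff-based learning in monotone games [5], [6] rely on smoothness and concern Nash equilibria, which need not minimize a nonsmooth network cost. We know of no published exponent better than $1/4$ for the general model of [1].

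A single controller that measures the *total* cost can attain error $t^{-1/2}$ and regret $t^{1/2}$, up to dimension and logarithmic factors [7]–[9]. These methods coordinate all variables through one common sequence of observations, which the sources in [1] do not have.

In this paper we determine all attainable exponents for the three performance measures. The centralized error exponent $1/2$ can be attained without messages or shared randomness, with polynomial dependence on the dimension. The centralized regret exponent cannot be attained from partial costs, even if all measurements are pooled. Our algorithm differs from that of [1]. It needs a common clock and some knowledge of the size and scale of the problem.

Several ingredients come from earlier work. Signalling through actions is used in multiplayer bandits [10]. Sums of unilateral cost changes and the symmetry of mixed differences are basic to potential games [11]. Exponentiating a convex cost comes from annealing [12], and adapting a Gaussian search distribution appears in [8], [13], [14]. Comparing a convex function with a model at random points is the idea of [15]. Guarantees for every played action are studied in [16]. Our lower bound uses the fact that good actions can be uninformative. This mechanism is familiar from partial monitoring [17], and Fiegel et al. [18] use it to limit last-iterate rates in zero-sum games.

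Section II describes the model, and Section III the algorithm. Section IV states the results. Section V discusses implementation, and Section VI concludes. The proofs are in the appendices.

## II. Background & Set-up

### A. Network models

There are $S$ sources. Source $s$ chooses a vector $x_s$ of path rates from a compact convex set $\Theta_s$ of dimension $n_s\ge1$. In [1] this set is a product of simplices, one per destination. Put $\Theta=\prod_s\Theta_s$ and $n=\sum_s n_s$.

An assignment $x\in\Theta$ induces a load $x^l$ on each link $l$. If $L^s$ is the set of links on the paths of source $s$, the network cost and the partial costs are

$$C(x)=\sum_l C_l(x^l),\qquad \Lambda_s(x)=\sum_{l\in L^s}C_l(x^l).$$

In each of the models NM-I, NM-II and NM-III of [1], a load is a sum of maxima of path rates. Hence $C$ is convex and Lipschitz whenever the link costs are convex, nondecreasing and Lipschitz. Also, $C-\Lambda_s$ does not depend on $x_s$. Our algorithm uses no other property of the network.

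### B. Measurements and performance

In round $t$ the sources play an assignment $z(t)\in\Theta$, and source $s$ observes only $\Lambda_s(z(t))+\mu_s(t)$, where $\mu_s(t)$ is noise. It also maintains its block of an estimate $x(t)\in\Theta$ of the optimum. These assignments correspond to the perturbed and unperturbed iterates of [1].

An algorithm is *distributed* if the choices of each source depend only on its own observations and private randomness. We write $\mathcal E(x)=C(x)-\min_\Theta C$ for the excess cost. The *regret* is $\sum_{i\le t}\mathcal E(z(i))$.

## III. Optimization Framework and the Proposed Algorithm

The algorithm repeatedly halves a bound on the excess cost of a base assignment $b$. To do so it partitions the sources into groups, initially singletons. A group $G$ works with

$$f_G(x_G)=C(x_G,b_{-G})-C(b),\qquad x_G\in\Theta_G:=\prod_{s\in G}\Theta_s,$$

where $b_{-G}$ denotes the blocks of the other sources.

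Each group fits a Gaussian distribution to the region where $f_G$ is small. The groups then check, at random joint samples, whether their effects on $C$ add up. If they do, the Gaussian means form a nearly optimal assignment. If they do not, two groups affect each other's measurements strongly enough to transmit bits by changing their rates. These groups merge, which can happen at most $S-1$ times.

Table I gives an outline. The appendices specify every step and parameter.

**TABLE I. Outline of the halving procedure**

| Step | Action |
|---|---|
| 0 | Make each source a group. Perform $3S$ passes of Steps 1–4. |
| 1 | Each group fits a Gaussian with mean $m_G$, while the others hold $b$. |
| 2 | Test additivity at joint samples, and record the channels found. |
| 3 | Merge the groups that are connected by channels. |
| 4 | Replace $b$ by $b+(m-b)/S$. |

Two further devices limit the cost of individual rounds. A group approaches a trial assignment by penalized descent, so that it can reject a costly assignment without playing it. It then measures cost differences along a staircase of small unilateral moves.

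## IV. Convergence of the Proposed Algorithm

### A. Attainable rates

We impose the following conditions.

**A1.** $C$ is convex and $L$-Lipschitz on $\Theta$.

**A2.** For every $s$, the function $C-\Lambda_s$ does not depend on $x_s$.

**A3.** $\mathbf E[\mu_s(t)\mid\mathcal F_t]=0$ and $\mathbf E[\mu_s(t)^2\mid\mathcal F_t]\le\sigma^2$, where $\mathcal F_t$ is the history up to and including the choice of $z(t)$.

**A4.** The sources start together and share a clock. Each knows its index, its feasible set, $S$, $n$, and a common positive bound $B_0\ge\max\{\sigma,L\operatorname{diam}\Theta\}$.

The noise may be heavy-tailed and correlated across sources. Assumption A4 is not made in [1].

**Theorem 1:** Suppose that A1–A4 hold, $0<\delta<1/2$, and

$$0\le\gamma\le\beta\le\alpha,\qquad 2\alpha+\beta+\gamma\le1.$$

Let $M_t=B_0\,(n\log(8t/\delta))^c$, where $c$ is a sufficiently large absolute constant. There is a distributed algorithm with the following properties.

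(a) With probability at least $1-\delta$, for all $t\ge1$,

$$\mathcal E(x(t))\le M_t t^{-\alpha},\qquad \frac1t\sum_{i\le t}\mathcal E(z(i))\le M_t t^{-\beta},\qquad \mathcal E(z(t))\le M_t t^{-\gamma}.\tag{1}$$

(b) With probability 1, the bounds (1) hold for all sufficiently large $t$, the estimate $x(t)$ converges to a minimizer of $C$, and $\mathcal E(z(t))\to0$.

*Proof:* See Appendix I. ∎

The ordering of the exponents loses nothing. A per-round bound with exponent below one gives the same exponent for the average. By convexity, a bound on the average applies to the running mean of the played assignments, which can serve as $x(t)$.

### B. Optimality of the rates

**Theorem 2:** There is a network with two unicast sources, two paths per source and independent standard Gaussian noise, together with a family of convex, nondecreasing, uniformly Lipschitz link costs indexed by $\theta\in[-1/2,1/2]$, for which the following holds.

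Take any algorithm, even one that pools all measurements, and any $T\ge1$ and $V\ge1$. For at least one of $\theta=\pm1/(4\sqrt V)$,

$$\Pr\Big(\sum_{t\le T}\mathcal E(z(t))^2\le V\ \text{ and }\ \mathcal E(x(T))<\frac1{4\sqrt V}\Big)\le\frac34.\tag{2}$$

Consequently, let $0\le\gamma\le\beta\le\alpha$, and let $M_t=t^{o(1)}$ be independent of $\theta$. If, for every $\theta$, an algorithm satisfies (1) for all $t$ with probability greater than $3/4$, then $2\alpha+\beta+\gamma\le1$.

*Proof:* See Appendix II. ∎

The two theorems and the remark on ordering give the following.

**Corollary 1:** Under A1–A4, and up to factors polynomial in $n$ and $\log t$, the optimal worst-case high-probability rates are $t^{-1/2}$ for the error of the estimate, $t^{2/3}$ for the regret, and $t^{-1/4}$ for a bound on the excess cost in every round. They are attained at $(\alpha,\beta,\gamma)=(\frac12,0,0)$, $(\frac13,\frac13,0)$ and $(\frac14,\frac14,\frac14)$, respectively. No algorithm attains two of these rates together.

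## V. Implementation Issues

The algorithm uses the same partial cost reports as [1], and need not know which network model is in force. Every played assignment is feasible, so demands are met during exploration.

The polynomial in $M_t$ has high degree, and we have not tried to reduce it. We make no claim of practical efficiency and report no simulations. Signalling also requires that the costs stay fixed and that all sources follow the protocol.

Theorem 2 concerns guarantees that are uniform over instances. It uses nondifferentiable link costs and partial measurements. It does not exclude better trade-offs for smooth costs or for sources that measure the total cost.

## VI. Conclusion

Under A1–A4, distributed routing can combine almost sure convergence with any ordered triple of rates satisfying $2\alpha+\beta+\gamma\le1$. Pooling the measurements does not enlarge this region in the worst case. The optimal dependence on the dimension, and the rates attainable without a common clock, are left open.

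## Appendix I: Proof of Theorem 1

### A. Conventions and two lemmas

Let $\mathbb B(r)$ be the centered Euclidean ball of radius $r$. By John's theorem, source $s$ can choose affine coordinates in which $\mathbb B(1/(2n))\subset\Theta_s\subset\mathbb B(n_s/(2n))$. Then

$$\mathbb B(1/(2n))\subset\Theta\subset\mathbb B(1/2),$$

and $C$ is $nB_0$-Lipschitz. After dividing costs by $2nB_0$, we may assume that $C$ is $\frac12$-Lipschitz and $\sigma\le1$. All lemmas are proved for 1-Lipschitz $C$, which leaves room for a regularizer.

Given an accuracy $\Gamma\in(0,1]$ and a failure probability $\delta'\in(0,1/2)$, put $\ell=\log(8n/(\Gamma\delta'))$. A statement holds *reliably* if its failure probability, conditional on the past, is at most $e^{-c_0\ell}$. The letter $P$ denotes bounds of the form $(c_0n\ell)^{O(1)}$, with absolute exponents independent of $c_0$. A large absolute constant $c_0$ makes $Pe^{-c_0\ell}\le\delta'$ for each of the finitely many such bounds that we use.

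Every procedure is padded to a fixed length, so all sources follow one timetable. After a failure a source keeps to this timetable and projects any infeasible choice onto $\Theta_s$.

**Lemma 1 (descent):** Let $r\in[\Gamma,1]$, and hold the sources outside a set $G$ fixed. On $\Theta_G$ let $\Psi=C+\sum_{s\in G}\psi_s$, where $\psi_s(x_s)\ge0$ is convex, 2-Lipschitz and known to $s$. From any $x^0$, a distributed procedure of $Pr^{-4}$ rounds reliably plays only assignments with $C\le\Psi(x^0)+r$, and returns $x$ with $\Psi(x)\le\min\Psi+r$.

**Lemma 2 (halving):** Let $\Gamma\le\rho\le1$ and $\mathcal E(b)\le\Gamma$. There is a distributed procedure of $P\rho^{-2}\Gamma^{-2}$ rounds, started at $b$, that with probability at least $1-\delta'$ plays only assignments with $\mathcal E\le P\rho$ and returns $b'$ with $\mathcal E(b')\le\Gamma/2$.

The proofs are in Appendices III and IV.

### B. The schedule

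Increase $\alpha$ until $2\alpha+\beta+\gamma=1$. Then $1/4\le\alpha\le1/2$. For epoch $j\ge1$ set

$$\epsilon_j=2^{-\alpha j},\qquad \rho_j=\max\{\epsilon_j,\,j^{-c_1}2^{-\gamma j}\},\qquad \lambda_j=\min\{\tfrac12,\,j\epsilon_j\},$$

where $c_1$ is an absolute constant chosen below. The epoch uses the 1-Lipschitz cost $C_j(x)=C(x)+\lambda_j\|x\|^2$. Source $s$ adds $\lambda_j\|z_s\|^2$ to its measurements, which preserves A2.

Let $b_0=0$. Throughout epoch $j$ the estimate $x(t)$ is $b_{j-1}$. The epoch has three parts.

1. Apply Lemma 1 from $b_{j-1}$, with all sources, $\psi_s=0$ and $r=\Gamma=\rho_j$.
2. Apply Lemma 2 with $\rho=\rho_j$ and $\Gamma=\rho_j,\rho_j/2,\ldots$, as long as $\Gamma>\epsilon_j$. Call the result $b_j$.
3. Play $b_j$ for $2^j$ rounds.

There are at most $j+1$ calls. Give each the failure probability $\delta'=\delta2^{-j}/(j+1)$. Part 1 accepts any starting point, so the epoch succeeds with conditional probability at least $1-\delta2^{-j}$, whatever happened earlier. Thus all epochs succeed with probability at least $1-\delta$, and almost surely all but finitely many succeed.

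Let $x^\circ$ be the minimizer of $C$ of least norm. Success in epoch $j$ gives

$$\mathcal E(b_j)+\lambda_j\|b_j\|^2\le\epsilon_j+\lambda_j\|x^\circ\|^2.\tag{3}$$

In particular, $\mathcal E(b_j)\le(j+1)\epsilon_j$.

Suppose that epochs $j-1$ and $j$ succeed, counting epoch 0 as a success. There is a bound $P_j=(nj\log(8/\delta))^{O(1)}$, with exponent independent of $c_1$, such that every assignment played in epoch $j$ has

$$\mathcal E\le P_j\rho_j\le P_j2^{-\gamma j}.$$

Parts 1 and 2 last at most $P_j\rho_j^{-2}\epsilon_j^{-2}\le P_jj^{2c_1}2^j$ rounds, since $2\alpha+2\gamma\le1$. Their total excess cost is at most

$$P_j^2\rho_j^{-1}\epsilon_j^{-2}\le P_j^2j^{c_1}2^{(1-\beta)j}.$$

Part 3 adds at most $(j+1)2^{(1-\alpha)j}\le(j+1)2^{(1-\beta)j}$.

A round $t$ in epoch $j$ satisfies $2^{j-1}\le t\le4P_jj^{2c_1}2^j$. Substituting this into the preceding bounds, and summing the costs over epochs, proves (a). Finitely many failed epochs add only a finite amount to the regret. Since $\beta<1$, the bounds (1) also hold eventually with probability 1.

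Choose $c_1$ larger than the exponent in $P_j$. Then $P_j\rho_j\to0$, so $\mathcal E(z(t))\to0$ almost surely. Finally, (3) gives $\mathcal E(b_j)\to0$ and $\|b_j\|^2\le\|x^\circ\|^2+1/j$ for large $j$. Every limit point of $(b_j)$ is therefore $x^\circ$. This proves (b). ∎

## Appendix II: Proof of Theorem 2

Source 1 sends rate $p\in[0,1]$ through links 1 and 3, and rate $1-p$ through links 2 and 4. Source 2 sends rate $q\in[0,1]$ through links 2 and 3, and rate $1-q$ through links 1 and 5. Links of zero cost complete the paths. The positive minimum path rate in [1] is accommodated by adding a constant to each rate and translating the cost functions.

For load $u$, let

$$C_1(u)=C_2(u)=(u-1)_+,\quad C_3(u)=(1+\theta)u,\quad C_4(u)=C_5(u)=1+u+2\theta(u-1).$$

These functions are convex, nondecreasing and 2-Lipschitz. They give

$$\begin{aligned}
C&=4+|p-q|-\theta(p+q),\\
\Lambda_1&=2+q+|p-q|+\theta(q-p),\\
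\Lambda_2&=2+p+|p-q|+\theta(p-q).
\end{aligned}$$

Put $\theta_0=1/(4\sqrt V)$. The excess cost is $|p-q|+\theta_0(2-p-q)$ for $\theta=\theta_0$, and $|p-q|+\theta_0(p+q)$ for $\theta=-\theta_0$.

Modify the algorithm so that it switches permanently to $p=q$ if its next assignment would make $\sum_t(p(t)-q(t))^2$ exceed $V$. One round contributes $4\theta_0^2(p-q)^2$ to the Kullback–Leibler divergence between the two instances. By the chain rule, the total divergence for the modified algorithm is at most $4\theta_0^2V=1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$.

On the event in (2), no switch occurs by time $T$. On that event the estimate also has $p+q>1$ if $\theta=\theta_0$, and $p+q<1$ if $\theta=-\theta_0$. These outcomes are disjoint, so the two probabilities sum to at most $3/2$. This proves (2).

Now suppose that (1) holds. On each dyadic block of rounds, bound the sum of squared excess costs by their maximum times their sum. This gives

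$$\sum_{t\le T}\mathcal E(z(t))^2\le V_T:=T^{\max\{0,1-\beta-\gamma\}+o(1)}.$$

Applying (2) with $V=V_T$ forces $M_TT^{-\alpha}\ge1/(4\sqrt{V_T})$. Hence $2\alpha\le\max\{0,1-\beta-\gamma\}$. If $\alpha>0$, this is the required inequality. If $\alpha=0$, all three exponents vanish. ∎

## Appendix III: Proof of Lemma 1

We combine smoothing with the averaging scheme of [19], [20]. Put $\xi=r/8$ and $r_0=1/(2n^{3/2})$. Let $U$ be uniform on the centered cube of half-width $r_0$, which lies in $\Theta_G$. Define

$$\widetilde\Psi(x)=\mathbf E\,C((1-\xi)x+\xi U)+\sum_s\psi_s(x_s).$$

This function is convex, and $|\widetilde\Psi-\Psi|\le\xi$.

To estimate a subgradient at $x$, the sources draw their blocks of $U$ privately and play $(1-\xi)x+\xi U$. For each coordinate $i$ in turn, its owner takes one measurement with $U_i$ replaced by $r_0$ and one with $U_i$ replaced by $-r_0$. Let $D_i$ be the difference. By A2 and A3, $\mathbf ED_i^2\le3$. By integration over $U_i$, the vector with entries $(1-\xi)\mathbf ED_i/(2r_0\xi)$, plus a subgradient of the penalty, is a subgradient $\nabla$ of $\widetilde\Psi$ at $x$.

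Form $g$ by the same formula, with $\mathbf ED_i$ replaced by $D_i$ clipped to $[-B,B]$, where $B\ge1$. Clipping changes the mean of $D_i$ by at most $3/B$. With $Q=4n^2/\xi$, conditionally on the past,

$$\|g\|\le QB,\qquad \mathbf E\|g\|^2\le Q^2,\qquad \|\mathbf Eg-\nabla\|\le Q/B,\qquad \|\nabla\|\le Q.$$

Set $\omega=B^{-2}$, $a=1/(QB)$ and $v^1=x^0$. Iterate

$$x^k=(1-\omega)x^{k-1}+\omega v^k,\qquad v^{k+1}=\Pi_{\Theta_G}(v^k-ag^k),$$

where $g^k$ is measured at $x^k$ and $\Pi$ is Euclidean projection. Both updates separate over sources.

Let $u$ minimize $\widetilde\Psi$, and put $e_k=\widetilde\Psi(x^k)-\widetilde\Psi(u)$. The subgradient inequalities at $x^k$, applied to $x^{k-1}$ and $u$, give

$$e_k\le(1-\omega)e_{k-1}+\omega\langle\nabla^k,v^k-u\rangle.$$

The projection step gives

$$\langle\nabla^i,v^i-u\rangle\le\frac{\|v^i-u\|^2-\|v^{i+1}-u\|^2}{2a}+X_i,$$

where $X_i=\frac a2\|g^i\|^2+\langle\nabla^i-g^i,v^i-u\rangle$. For fixed $k$, the weights $\omega_i=\omega(1-\omega)^{k-i}$ increase in $i$, are at most $\omega$, and sum to at most one. Since $\operatorname{diam}\Theta_G\le1$, summation by parts yields

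$$e_k\le(1-\omega)^ke_0+\frac Q{2B}+\sum_{i\le k}\omega_iX_i.$$

We have $|X_i|\le3QB$. Its conditional mean is at most $3Q/(2B)$, and its conditional second moment is at most $9Q^2$.

Freedman's inequality [21] states that a martingale started at zero, with increments at most $R$ and total conditional variance at most $V$, exceeds $\sqrt{2V\lambda}+R\lambda$ with probability at most $e^{-\lambda}$. Apply it with $R=6Q/B$, $V=9Q^2/B^2$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$,

$$e_k\le(1-\omega)^ke_0+13Q\lambda/B.$$

Take $B=26Q\lambda/r$, and run $\lceil B^2\log(12n/r)\rceil$ iterations. If $\lambda$ is a sufficiently large multiple of $c_0\ell$, the bound holds reliably for all iterations, and the number of rounds is at most $Pr^{-4}$.

Each played point is within $\xi$ of some $x^k$. Its cost is therefore at most $\Psi(x^0)+r/2+3\xi\le\Psi(x^0)+r$. Since $e_0\le3n$, the last iterate has $\Psi\le\min\Psi+r/4+r/2+2\xi=\min\Psi+r$. ∎

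## Appendix IV: Proof of Lemma 2

Set

$$\kappa=\frac1{30000\,n^3\ell},\quad \zeta=\frac{\kappa^3}{400n},\quad \tau=300n\Gamma,\quad K=2\tau\log\frac1\zeta,\quad \eta=\zeta^2\Gamma.$$

Thus $K\le P\Gamma$ and $\eta\ge\Gamma/P$. We argue on the event that all reliable statements invoked are true, and count them in Part F. Part F also verifies that $\mathcal E(b)\le2\Gamma$ in every pass.

The *leader* of a group is its member of least index. We list the groups as $G_1,\ldots,G_S$, where $G_i$ has leader $i$ or is empty. The timetable has slots for each label, so a source need not know the other groups. An empty group never moves.

### A. Measurements without communication

**Lemma 3 (screening):** Let $r\in[\Gamma,1]$. Suppose that $w,y\in\Theta$ differ only on $G$, and $\mathcal E(w)\le r$. In $Pr^{-4}$ rounds, each with excess cost at most $Pr$, every member of $G$ can accept or reject $y$ so that:

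(i) if $\mathcal E(y)\le r$, all members accept;

(ii) if all members accept, then $\mathcal E(y)\le Pr$.

*Proof:* Apply Lemma 1 in $1+\lceil\log_2(1/r)\rceil$ successive stages, starting from $w$, with $\psi_s(x_s)=\lambda_s\|x_s-y_s\|$. Initially $\lambda_s=r$. After a stage with output $x$, source $s$ doubles $\lambda_s$ if $\psi_s(x_s)\le2r$. Otherwise it keeps $\lambda_s$ and records a rejection. It accepts if it never records one. All weights used are at most 2.

Initially $\Psi\le\min C+(S+1)r$. A stage increases the current value of $\Psi$ by at most $r$, and doubling adds at most $2Sr$. Hence all plays and outputs have excess cost at most $Pr$.

If $\mathcal E(y)\le r$, every output has $\Psi(x)\le C(y)+r\le\min C+2r$. Each penalty is then at most $2r$, which proves (i). If all accept, the weights in the last stage are at least one. Thus $\|x_s-y_s\|\le2r$ for every member, which proves (ii). ∎

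To measure $C(y)-C(w)$, divide the segment from $w$ to $y$ into $N=\lceil1/\rho\rceil$ equal parts. Traverse each part by moving the members of $G$ one at a time, in index order. The *share* of $s$ is the sum of the changes in $C$ caused by its moves. The shares sum to $C(y)-C(w)$. All points of this staircase are feasible and within $\rho$ of the segment, so they have

$$\mathcal E\le\max\{\mathcal E(w),\mathcal E(y)\}+\rho.\tag{4}$$

Each source measures before and after each of its moves. By A2 and A3, one traversal estimates its share without bias and with variance at most $2N$. An average of $\lceil64N/\eta^2\rceil$ traversals is within $\eta/2$ with conditional probability at least $7/8$. Take the median of $O(c_0\ell)$ such averages, and round it to a multiple of $\eta$. Each member then reliably knows its share within $\eta$, after $P\rho^{-2}\Gamma^{-2}$ rounds.

### B. Channels and groups

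A *rectangle* $(w,\Delta_G,\Delta_H)$ consists of an assignment and displacements of two distinct groups. We require its four corners to be feasible, with $\mathcal E\le7nK$. Every source stores its own blocks. The mixed difference is

$$D=C(w+\Delta_G+\Delta_H)-C(w+\Delta_H)-C(w+\Delta_G)+C(w).$$

To *test* the rectangle, $G$ estimates its shares for the move $\Delta_G$, once from $w$ and once from $w+\Delta_H$. A member whose two estimates differ by more than $4\eta$ is a *listener*. Group $H$ does the symmetric experiment.

Suppose that all members of $H$ know a bit $i$. They can send it by holding the displacement $i\Delta_H$ while $G$ repeats its measurement. A listener's new estimate is within $2\eta$ of the stored estimate for bit $i$, and more than $2\eta$ from the other. It therefore decodes correctly.

Assume for now that a member can broadcast within its group. Each of the two groups determines whether it has a listener, and sends this bit to the other. Listeners broadcast what they decode. Call the rectangle *open* if both groups have a listener. A group without a listener knows that it is not open, and a group with one learns the other group's bit. Hence both groups reach the correct conclusion.

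For either group, $D$ is the sum of the differences between its members' two shares. Therefore

$$|D|\le6n\eta\quad\text{if the rectangle is not open.}\tag{5}$$

We now construct the broadcasts. A *sweep* replays, in a fixed order, one transmission in each direction on every rectangle tested in earlier passes. All sources take part, using their stored blocks. The transmitted bit is zero unless a broadcast prescribes otherwise.

We maintain the following invariant. The members of $G$ know $G$ and its block dimensions. For each $s\in G$, they also know a plan of at most $|G|-1$ transmissions, between subsets of $G$, that makes a bit known to $s$ known to all of $G$. In each transmission all senders already know the bit. Thus broadcasting one bit takes at most $S$ sweeps. The invariant is trivial for singletons.

At the end of a pass, consider the graph whose vertices are the groups and whose edges are the newly opened rectangles. Each group forms a record of its members, dimensions, plans, open rectangles and listeners. For $S$ iterations, every group sends all records that it knows across its open rectangles, and the listeners broadcast them. All members of a connected component then know its records, and the component becomes one group.

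To obtain a new plan, fix a spanning tree of the component by a common rule. Broadcast within the originating old group, transmit outward along the tree, and broadcast within each old group reached. If there are $k$ old groups $H_i$, this takes at most

$$\sum_i(|H_i|-1)+(k-1)=\sum_i|H_i|-1$$

transmissions. The invariant is preserved.

### C. Evaluation and additivity

Let $\mathcal E(w)\le7nK$, and let $w+\Delta_G$ be feasible. Group $G$ can obtain a common estimate, within $n\eta$, of

$$\min\{C(w+\Delta_G)-C(w),\,7nK\}.\tag{6}$$

It applies Lemma 3 with $r=\min\{1,\max\{\rho,14nK\}\}$ and broadcasts the decisions. A rejection implies $\mathcal E(w+\Delta_G)>r$. Since $\mathcal E\le1$, this forces $r\ge14nK$, so (6) equals $7nK$. If all accept, the members measure and broadcast their shares. Since $\rho\le r\le P\rho$, Lemma 3 and (4) show that every play has excess cost at most $P\rho$.

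The group can also *shorten* a displacement. Given at most $S$ such assignments $w_i$, let

$$\phi(\theta)=\max_i\,[C(w_i+\theta\Delta_G)-C(w_i)],\qquad0\le\theta\le1.$$

For a level $K'\in\{K,3K\}$, the group finds $\theta$ with

$$\phi(\theta)\le2K',\qquad\text{and either }\theta=1\text{ or }\phi(\theta)\ge K'.\tag{7}$$

Say that $\theta$ passes if the estimate of $\phi(\theta)$ from (6) is at most $3K'/2$. Return 1 if it passes. Otherwise bisect, keeping a passing left endpoint and a failing right endpoint, until their distance is at most $K'/4$. Return the left endpoint. Then (7) holds because $\phi(0)=0$, $\phi$ is 1-Lipschitz, and $n\eta\le K'/4$.

**Lemma 4 (additivity):** Let $p\in\Theta$ satisfy $f_G(p_G)\le2K$ for every group. Using at most $P$ evaluations and $S^2$ rectangle tests, the sources can ensure that either a rectangle is opened or

$$\Big|C(p)-C(b)-\sum_Gf_G(p_G)\Big|\le\zeta\Gamma.\tag{8}$$

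*Proof:* Let $\Delta_j$ equal $p-b$ on $G_j$ and zero elsewhere. Put $w_0=b$. For $j=1,\ldots,S$, group $G_j$ shortens $\Delta_j$ at level $3K$, using $w_0,\ldots,w_{j-1}$. If the result is $\theta_j$, set $w_j=w_{j-1}+\theta_j\Delta_j$. Then test $(w_{i-1},\theta_i\Delta_i,\theta_j\Delta_j)$ for all $1\le i<j\le S$. By (7), all assignments $w_i$ and all corners have excess cost at most $2\Gamma+6SK\le7nK$, as required.

If no rectangle opens, summing (5) gives, for $0\le i<j$,

$$\big|C(w_i+\theta_j\Delta_j)-C(w_i)-[C(b+\theta_j\Delta_j)-C(b)]\big|\le6n^2\eta.$$

The bracket is at most $2K$ by convexity. Hence $\phi(\theta_j)<3K$, and (7) forces $\theta_j=1$. Summing over $j$ with $i=j-1$ proves (8), since $6n^3\eta\le\zeta\Gamma$. ∎

Let $k$ be the number of nonempty groups. For these groups define

$$h_G=\exp\Big(-\frac{f_G+2\Gamma}{\tau}\Big),\qquad \tilde h=\prod_Gh_G,\qquad h=\exp\Big(-\frac{C-C(b)+2k\Gamma}{\tau}\Big),$$

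each extended by zero outside its feasible set. These functions are log-concave. They take values in $[0,1]$ because $\mathcal E(b)\le2\Gamma$.

**Lemma 5 (checking a point):** Let $y\in\mathbb R^n$, with each source knowing its block. Using at most $P$ evaluations and rectangle tests, the sources can ensure that either a rectangle is opened or $|h(y)-\tilde h(y)|\le\zeta/4$.

*Proof:* Members first broadcast whether their blocks are feasible. A group with an infeasible block substitutes $b_G$ in what follows. In that case $h(y)=\tilde h(y)=0$, so we may assume $y\in\Theta$.

Each group shortens $y_G-b_G$ at level $K$ from $b$, obtaining $p_G=b_G+\theta_G(y_G-b_G)$. Let $p^G$ be $p$ with block $G$ reset to $b_G$. Apply Lemma 4 to $p$ and to every $p^G$, and suppose that no rectangle opens.

If all $\theta_G=1$, then (8) gives $|h(y)-\tilde h(y)|\le\zeta\Gamma/\tau\le\zeta/4$.

Otherwise let $I=\{G:\theta_G<1\}$. For $G\in I$ we have $f_G(p_G)\ge K$. Hence $\theta_G>0$, and (8) gives $C(p^G)\le C(p)-K+2\zeta\Gamma\le C(p)$. With $c_G=(1-\theta_G)/\theta_G$,

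$$\Big(1+\sum_{G\in I}c_G\Big)p=y+\sum_{G\in I}c_Gp^G.$$

Convexity now implies $C(y)\ge C(p)$. Since every $f_G\ge-2\Gamma$, (8) also gives $C(p)-C(b)+2k\Gamma\ge K$. Thus $h(y)\le e^{-K/\tau}=\zeta^2$. For $G\in I$, convexity gives $f_G(y_G)\ge K$, so $\tilde h(y)\le\zeta^2$ as well. ∎

### D. A criterion for optimality

Throughout, $Z$ is a standard Gaussian vector of the appropriate dimension.

**Lemma 6:** Let $F:\mathbb R^d\to[0,1]$ be log-concave and attain its maximum. Suppose that $0<\kappa\le1$ and

$$\mathbf EF(Z)\ge0.9,\qquad \|\mathbf E[F(Z)Z]\|\le\frac{\kappa^3}{64},\qquad -2\kappa I\preceq\mathbf E[F(Z)(ZZ^T-I)]\preceq-\frac\kappa2I.$$

Then $F(0)>0$ and $\log(\max F/F(0))\le8d\kappa$.

*Proof:* Let $u$ be a maximizer. Put $g=\log(F(u)/F)\ge0$, with $Fg=0$ where $F=0$. Define $J(\lambda)=\mathbf EF(\lambda u+(1-\lambda)Z)$ for $0\le\lambda<1$. Log-concavity and $e^x\ge1+x$ give

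$$J(\lambda)\ge J(0)+\lambda\,\mathbf E[F(Z)g(Z)].\tag{9}$$

Differentiating the Gaussian density at $\lambda=0$, we obtain

$$\mathbf E[Fg]\le J'(0)=\mathbf E\big[F(Z)(\langle u,Z\rangle+d-\|Z\|^2)\big]\le\frac{\kappa^3\|u\|}{64}+2d\kappa.\tag{10}$$

We claim that $\|u\|\le32\sqrt d/\kappa^2$. We may assume $\|u\|\ge1$. Put $e=u/\|u\|$. The third derivative of $t\mapsto\mathbf EF(te+Z)$ is the expectation of $F(te+Z)$ times a centered Hermite polynomial of variance 6. Since $0\le F\le1$, its absolute value is at most $\sqrt6/2$. At $t=\kappa/4$, Taylor's theorem gives

$$\mathbf EF(te+Z)\le J(0)+\frac{t\kappa^3}{64}-\frac{\kappa t^2}4+\frac{t^3}4\le J(0)-\frac{\kappa^3}{128}.$$

Similarly, for $s\in[3/4,1]$, the derivative of $s\mapsto\mathbf EF(te+sZ)$ has absolute value at most $\sqrt{2d}/(2s)\le\sqrt d$. Taking $\lambda=t/\|u\|$ and using (9),

$$J(0)\le J(\lambda)\le J(0)-\frac{\kappa^3}{128}+\frac{\kappa\sqrt d}{4\|u\|}.$$

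This proves the claim. Hence (10) gives $\mathbf E[Fg]\le3d\kappa$.

The convex set $\{F>F(0)\}$ does not contain the origin. There is therefore an open half-space $O$, with the origin on its boundary, on which $F\le F(0)$. We have $\mathbf E[F(Z)\mathbf1_O(Z)]\ge0.9-0.5$. Thus $F(0)>0$ and $0.4\,g(0)\le3d\kappa$. ∎

### E. Fitting a Gaussian

A leader can broadcast only a rounded sample $\hat Z$. For a log-concave $F$ with values in $[0,1]$ and a coordinate grid of mesh $\varsigma$,

$$\mathbf E|F(Z)-F(\hat Z)|\le n\varsigma.$$

To see this, round one coordinate at a time. On each line $F$ is unimodal, so its oscillations over the grid cells sum to at most 2. Each cell has Gaussian mass at most $\varsigma/2$. By Markov's inequality and Gaussian tail bounds, a sample of $P$ bits reliably satisfies

$$|F(Z)-F(\hat Z)|\le\zeta^2\tag{11}$$

for any $F$ fixed before the draw.

**Lemma 7:** With at most $P$ evaluations from $b$ and $P$ broadcast bits, a group $G$ finds $m_G$ and an invertible matrix $A_G$ such that $F_G(z)=h_G(m_G+A_Gz)$ satisfies

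$$\mathbf EF_G\ge1-\frac{0.03}n,\qquad \|\mathbf E[F_GZ]\|\le5\zeta,\qquad \|\mathbf E[F_G(ZZ^T-I)]+\kappa I\|\le5\zeta.\tag{12}$$

All members know $A_G$, and each knows its own block of $m_G$.

*Proof:* Let $d=\dim\Theta_G$. The group performs ascent on

$$\Phi(m,A)=\mathbf Eh_G(m+AZ)+\kappa\log\det A,$$

starting from $m=(1-\Gamma)b_G$ and $A=\Gamma I/(20n^2)$.

The ball of radius $\Gamma/(2n)$ about this $m$ lies in $\Theta_G$ and within distance $\Gamma$ of $b_G$. On it, $h_G\ge1-0.01/n$. By Markov's inequality, it contains $m+AZ$ with probability at least $1-0.01/n$. Also $\kappa\log\det A\ge-2\kappa n\ell\ge-0.01/n$. Thus initially $\Phi\ge1-0.03/n$.

Use local coordinates $(m+Av,A(I+W))$, with $W$ symmetric and $\|(v,W)\|^2=\|v\|^2+\|W\|_{\mathrm F}^2$. Writing $F(z)=h_G(m+Az)$, the gradient at the origin is

$$g=\big(\mathbf E[FZ],\ \mathbf E[F(ZZ^T-I)]+\kappa I\big).$$

Cauchy–Schwarz gives $\|g\|\le\sqrt2+\kappa\sqrt n\le2$.

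Along any unit direction $(v,W)$, the second derivative of $\Phi$ has absolute value at most 30 for $0\le t\le1/2$. Indeed, diagonalize $W$, with eigenvalues $w_i$, and put $s_i=1+tw_i\ge1/2$. The first two $t$-derivatives of the log density of $tv+(I+tW)Z$, evaluated at that random point, are

$$\sum_i\frac{v_iZ_i+w_i(Z_i^2-1)}{s_i},\qquad -\sum_i\frac{v_i^2+4v_iw_iZ_i+w_i^2(3Z_i^2-1)}{s_i^2}.$$

The first has second moment at most 8, and the second has absolute mean at most 20. Hence the expectation term contributes at most 28. The determinant term contributes at most $4\kappa$.

At each step the leader draws $P$ samples and broadcasts their roundings. The group checks the feasibility of each $m+A\hat Z$ and evaluates the feasible ones by (6). This gives $F(Z)$ within $3\zeta^2$, allowing $\zeta^2$ each for measurement, truncation and (11). The entries of $(Z,ZZ^T-I)$ are subexponential, and its mean norm is at most $2n$. Bernstein's inequality therefore lets the leader reliably compute and broadcast a rounded estimate $\hat g$, with symmetric matrix part, such that $\|\hat g-g\|\le\zeta$.

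If $\|\hat g\|\le4\zeta$, the group stops. Otherwise it takes the step $(v,W)=\hat g/40$. This increases $\Phi$ by at least

$$\Big(\frac3{160}-\frac{15}{1600}\Big)\|\hat g\|^2\ge0.15\,\zeta^2.$$

We claim that $\det A<1$ throughout. Since $\operatorname{vol}\Theta_G\le1$, the bound on the Gaussian density gives $\mathbf Eh_G(m+AZ)\le0.4/\det A$. One step increases $\log\det A$ by at most $\sqrt n$. At a first step with $\det A\ge1$ we would therefore have $\Phi\le0.4+\kappa\sqrt n$, contradicting monotonicity.

It follows that $\Phi\le\mathbf EF\le1$. The group stops within $\zeta^{-2}$ steps. At that point $\|g\|\le5\zeta$ and $\mathbf EF\ge\Phi\ge1-0.03/n$, which proves (12). ∎

### F. Completion of the proof

In each pass the groups apply Lemma 7 in turn. Put $e=8n\kappa\tau$, so that $3Se\le\Gamma/4$. Lemma 6 applied to $F_G$ shows that

$$m_G\in\Theta_G,\qquad f_G(m_G)\le\min f_G+e\le e.\tag{13}$$

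Let $m=(m_G)$, and let $A$ be block diagonal with blocks $A_G$. The leaders independently draw their blocks of $O(c_0\ell\zeta^{-2})$ joint Gaussian samples and broadcast the roundings. The sources apply Lemma 5 to each point $m+A\hat Z$.

Write $F(z)=h(m+Az)$ and $\tilde F(z)=\prod_GF_G(z_G)$. If $\mathbf E(F-\tilde F)^2>\zeta^2$, then $|F(Z)-\tilde F(Z)|>\zeta/2$ with probability at least $3\zeta^2/4$. Such a sample is reliably drawn. By (11) and Lemma 5, a rectangle then opens. Hence, in a pass where none opens,

$$\mathbf E(F-\tilde F)^2\le\zeta^2.$$

In such a pass, (12), independence of the blocks and Cauchy–Schwarz give

$$\mathbf EF\ge0.97-\zeta,\qquad \|\mathbf E[FZ]\|\le5\sqrt n\,\zeta+\zeta\le\kappa^3/64.$$

The diagonal block of $\mathbf E[\tilde F(ZZ^T-I)]$ for group $G$ is within $5\zeta$ of $-\kappa\big(\prod_{H\ne G}\mathbf EF_H\big)I$. Each off-diagonal block has norm at most $25\zeta^2$. Replacing $\tilde F$ by $F$ changes the matrix by at most $\sqrt2\,\zeta$ in operator norm. Thus $\mathbf E[F(ZZ^T-I)]$ is within $8\zeta$ of a diagonal matrix with entries in $[-\kappa,-0.97\kappa]$. Lemma 6 applies to $F$ and yields

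$$\mathcal E(m)\le e.\tag{14}$$

The pass ends with the mergers of Part B and the update $b^+=b+(m-b)/S$. This point is the average of the $S$ assignments $(m_{G_i},b_{-G_i})$, where an empty group contributes $b$. By (13), every pass has $\mathcal E(b^+)\le\mathcal E(b)+e$. By induction, $\mathcal E(b)\le\Gamma+3Se\le2\Gamma$ throughout, as assumed.

If no rectangle opens, (14) gives the stronger bound

$$\mathcal E(b^+)\le(1-1/S)\,\mathcal E(b)+e.$$

A pass that opens a rectangle reduces the number of groups. At least $2S$ of the $3S$ passes therefore open none, and the final assignment satisfies

$$\mathcal E(b')\le(1-1/S)^{2S}\Gamma+3Se\le\Gamma/2.$$

It remains to count rounds and failures. The numbers of evaluations and rectangles are at most $P$, and they do not depend on the cost of communication. The number of bits sent, including the merger records, is at most $P$. A sweep contains two share measurements per rectangle, and these measurements need no communication. The whole procedure therefore consists of at most $P$ share measurements and calls to Lemma 1. Each takes at most $P\rho^{-2}\Gamma^{-2}$ rounds, because every call to Lemma 1 has $r\ge\rho\ge\Gamma$.

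All plays have excess cost at most $P\rho$. This follows from Part C for evaluations, and from (4) for rectangle tests and transmissions. In an unused slot the sources hold the assignment from which that slot starts. Finally, at most $P$ reliable statements are invoked, so the probability that any fails is at most $Pe^{-c_0\ell}\le\delta'$. ∎
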